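\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\operatorname{d}}
\newcommand{\eps}{\varepsilon}

\title[Exact Wasserstein region merging]{Exact Wasserstein region merging
on planar graphs: near-linear time for few bins and a conditional
quadratic barrier for many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Greedy region merging repeatedly joins the two adjacent regions of least
cost. For the regularized squared $2$-Wasserstein cost of Huang, Alpers,
Chen and Lei, the known worst-case running time is quadratic in the number
$m$ of superpixels. We show that on planar region-adjacency graphs the
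exact greedy hierarchy can be computed in time $m\log^{O(k)}m$ for a fixed
number $k$ of histogram bins, and in time $m^{1+o(1)}$ whenever
$k=o(\log m)$. Under the Strong Exponential Time Hypothesis, the logarithmic
order is the threshold: for every $\eps>0$, time $O(m^{2-\eps})$ is
impossible with $C_\eps\log m$ gray levels. On general sparse graphs we
obtain time $m^{3/2+o(1)}$ for $k=o(\log m)$, and the problem is as hard as
triangle detection already for two bins. For planar graphs and arbitrary
$k$, a second exact algorithm solves a near-linear number of transport
problems unless many merge costs are nearly tied. The method also gives a
near-linear exact algorithm for Ward merging of planar gray-level images.
\end{abstract}
\maketitle

\section{Introduction}

Region merging is one of the basic ways to segment an image. Starting from
pixels or superpixels, it joins the adjacent pair of least cost, updates
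the description of the new region, and repeats. Stepwise
optimization~\cite{BG}, multiscale Mumford--Shah segmentation~\cite{KLM}
and binary partition trees~\cite{SG} all have this form;
see~\cite{HKM} for a recent account.

The computational difficulty is that one merge changes the cost of every
pair containing the new region. A background that surrounds many small
objects and absorbs them one by one is compared with all remaining objects
after each step. The direct implementation therefore takes quadratic time,
although the region-adjacency graph has only linearly many edges. Linear
time can be reached by merging many pairs in each round~\cite{SH}, but this
changes the hierarchy.

The difficulty is pronounced when each comparison is an optimal transport
(OT) problem. Huang, Alpers, Chen and Lei~\cite{HACL} recently proposed the
SP model, in which regions are compared by the squared $2$-Wasserstein
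distance between their histograms, corrected by terms that record earlier
merges. They proved that global optimization of the model is
$\mathsf{NP}$-hard and that greedy merging recovers well-separated classes.
Their greedy algorithm solves $O(m^2)$ transport problems for $m$
superpixels. It was the most accurate method in their quantitative
comparison, but it took about forty times as long as the fastest one. This
raises the question of whether the quadratic cost belongs to the greedy
hierarchy itself or only to the way it is computed.

We show that the answer depends on planarity and on the number $k$ of bins.
Our contributions are the following.
\begin{itemize}
\item On planar graphs, we reduce exact greedy merging, for any cost
determined by descriptors of the two regions, to $O(m\log m)$ dynamic
nearest-neighbour operations (Proposition~\ref{prop:own}).

\item For the SP model on planar graphs, we compute the exact hierarchy in
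time $O(C_\eps^k m^{1+\eps})$ for every $\eps>0$, and in time
$m\log^{O(k)}m$ for fixed $k$ (Theorem~\ref{thm:main}). To our knowledge
this is the first subquadratic worst-case bound for exact Wasserstein
region merging. Ward merging of planar gray-level images is also
near-linear (Corollary~\ref{cor:ward}).

\item Under the Strong Exponential Time Hypothesis (SETH), the exponential
dependence on $k$ is necessary for every algorithm with exponent below two
in $m$, even on gray-level images with congruent rectangular superpixels
(Theorem~\ref{thm:ov}).

\item On general graphs with $O(m)$ edges and $k=o(\log m)$, the algorithm
takes time $m^{3/2+o(1)}$. Any smaller exponent, even for two bins, would
give a truly subcubic algorithm for triangle detection
(Theorem~\ref{thm:tri}).

\item For planar graphs and arbitrary $k$, we give an exact algorithm that
uses only search trees, heaps and an OT solver. On an image with $N$ pixels
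it solves $O(\rho m\log^2N)$ transport problems, where $\rho$ measures
near-ties among the merge costs. If each merge may be suboptimal by $2\eps$
times the largest ground cost, then $O(\eps^{-1}m\log N)$ problems suffice
regardless of ties (Theorem~\ref{thm:lazy}).
\end{itemize}

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:rel} recalls the
merging models and related algorithms. Section~\ref{sec:own} presents the
reduction, Section~\ref{sec:alg} the resulting algorithms, and
Section~\ref{sec:low} the lower bounds. Section~\ref{sec:con} concludes.
The proofs are in the appendices.

\section{Notation and mathematical background}\label{sec:not}

Let $G=(V,E)$ be a connected region-adjacency graph with $m\geq2$ vertices,
called superpixels, and $e$ edges. It is planar if the image is
two-dimensional, the superpixels are connected, and connectivity and
adjacency are defined through common pixel sides. A \emph{region} is a
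nonempty set $R\subseteq V$ inducing a connected subgraph. We put
$L=\lceil\log_2m\rceil$.

As in~\cite{HACL}, we use the unit-cost RAM model. Running times refer to
the merging stage, whose input is $G$ together with the histograms.

\subsection{Histograms}
Fix $k\geq2$ bin centers $c_1,\dots,c_k$ in a Euclidean space. Superpixel
$i$ has a nonzero count vector $C_i\in\mathbb Z_{\geq0}^k$. A region $R$
has count vector, pixel count and normalized histogram
\[
C_R=\sum_{i\in R}C_i,\qquad N_R=\|C_R\|_1,\qquad v_R=C_R/N_R .
\]
We write $N=N_V$, and $v(I)=\sum_{a\in I}v_a$ for a set $I$ of bins.

\subsection{Optimal transport}
Let $d_{ab}=\|c_a-c_b\|^2$ and $D=\max_{a,b}d_{ab}$. A \emph{plan} between
histograms $v,w$ is a nonnegative matrix $(p_{ab})$ with row sums $v$ and
column sums $w$. The squared $2$-Wasserstein distance is
\[
\dd^2(v,w)=\min_{(p_{ab})}\sum_{a,b}d_{ab}p_{ab}
=\max\bigl\{\langle f,v\rangle+\langle g,w\rangle:
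f_a+g_b\leq d_{ab}\ \text{for all }a,b\bigr\}.
\]
We denote by $T_{\mathrm{OT}}(k)\geq k$ the time needed to compute it.

\subsection{Orthogonal vectors}
The Orthogonal Vectors (OV) problem asks, for
$a_1,\dots,a_q$, $b_1,\dots,b_q\in\{0,1\}^s$, whether
$\langle a_i,b_j\rangle=0$ for some $i,j$. The \emph{OV hypothesis} states
that for every $\eps>0$ there is a $C$ such that OV with
$s\leq C\log_2q$ cannot be solved in time $O(q^{2-\eps})$. It follows from
SETH~\cite{Wil}.

\section{Related work and merging models}\label{sec:rel}

A merging model assigns a symmetric cost $\kappa(R,S)$ to adjacent regions.
A \emph{greedy sequence} consists of $m-1$ merges, each joining an adjacent
pair of least current cost. The partition after $m-n$ of these merges is a
\emph{greedy partition} into $n$ regions. Ties may be broken arbitrarily.

\subsection{The SP model}
In the model of~\cite{HACL}, each region has a heterogeneity $h_R$, which
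is zero for superpixels. The cost and the update rule are
\begin{equation}\label{eq:sp}
\kappa(R,S)=\dd^2(v_R,v_S)-h_R-h_S,\qquad h_{R\cup S}=\dd^2(v_R,v_S).
\end{equation}
The bound proved there for the merging stage is
$O(m^2(\log m+T_{\mathrm{OT}}(k)))$.

\subsection{The Ward model}
For a gray-level image, let $\mu_R$ be the mean intensity of $R$. The
stepwise criterion of~\cite{BG} for piecewise constant approximation is
the increase in squared error,
\begin{equation}\label{eq:ward}
\kappa(R,S)=\frac{(\mu_R-\mu_S)^2}{1/N_R+1/N_S}.
\end{equation}

\subsection{Algorithms and lower bounds}
The closest algorithmic work is that of Dhulipala et al.~\cite{DELMS}. They
orient the edges of the current graph to compute exact average linkage in
time $\tilde O(m\sqrt e)$, and they obtain a near-linear approximation by
postponing updates until a cluster has grown by a fixed factor. We use both
ideas. In average linkage, however, the growth of a cluster rescales its
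otherwise unaffected edges by a common factor and preserves their order.
In~\eqref{eq:sp} and~\eqref{eq:ward} a merge can reorder all of them.

Our orientation rule is a version of the flipping game of Kaplan and
Solomon~\cite{KS}, and its analysis counts alternations across dyadic
intervals as in Wilber's bound for search trees~\cite{Wilber}. Reducing
$\ell_1$ nearest-neighbour search to orthogonal range minima is
classical~\cite{GBT}; we do the same for transport costs. Lazy evaluation
of greedy steps is due to Minoux~\cite{Min}, and distance bounds that
decay with the motion of a center are used in Elkan's $k$-means
algorithm~\cite{Elk}.

Conditional lower bounds are known for Ward clustering in high dimension
without adjacency constraints~\cite{ACH}, and for average linkage on
graphs~\cite{BDG}. The latter also starts from triangle detection.

\section{Proposed ownership scheme}\label{sec:own}

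Suppose that $\kappa(R,S)$ depends only on \emph{descriptors} of $R$ and
$S$, which are fixed when these regions are formed. In the SP model the
descriptor is $(C_R,h_R)$. A \emph{cost dictionary} stores descriptors,
called its \emph{entries}, under insertion and deletion. Queried with the
descriptor of $R$, it returns an entry $S$ minimizing $\kappa(R,S)$,
together with that cost.

Each edge of the current region-adjacency graph is \emph{owned} by the
endpoint that was formed later. An edge between two unmerged superpixels is
owned by either one. Region $R$ keeps a dictionary $\mathcal D_R$ with the
other endpoints of the edges it owns, and a list $\mathcal L_R$ of the
incident edges it does not own. The entries of $\mathcal D_R$ do not depend
on the descriptor of $R$, so the dictionary can be kept when $R$ grows.

Give the superpixels weights $\omega_i\geq1$, and let
$\omega(R)=\sum_{i\in R}\omega_i$. We take $\omega_i=1$ unless stated
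otherwise. The procedure is Algorithm~\ref{alg:own}.

\begin{algorithm}[h]
\caption{Greedy merging with edge ownership}\label{alg:own}
\begin{algorithmic}[1]
\State Build the dictionaries and lists of the superpixels.
\State Build a priority queue $Q$ with the cheapest owned edge of each
region that owns one.
\For{$t=1,\dots,m-1$}
\State Take the cheapest edge $AB$ in $Q$, named so that
$\omega(A)\geq\omega(B)$.\label{ln:select}
\State Let $F$ consist of the edges in $\mathcal L_A$ and all edges
incident to $B$.
\State Delete the edges of $F$ from their dictionaries and lists; remove
$A,B$ from $Q$.
\State Form $R=A\cup B$, which inherits the index and the dictionary
of $A$.
\For{each endpoint $S\notin\{A,B\}$ of an edge in $F$ that is not in
$\mathcal D_R$}
\State Insert $S$ into $\mathcal D_R$ and the edge $RS$ into
$\mathcal L_S$.
\EndFor
\State Query $\mathcal D_R$ and every other remaining dictionary that lost
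an entry; update $Q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:own}
Suppose that every simple minor of $G$ has at most $\alpha$ times as many
edges as vertices; for planar graphs one may take $\alpha=3$.
Algorithm~\ref{alg:own} computes a greedy sequence using
\[
K=O\bigl(e\log\omega(V)+\min\{\alpha m\log m,\;m\sqrt e\}\bigr)
\]
dictionary operations, $m-1$ descriptor updates and $O(K\log m)$ further
time. These bounds remain valid if line~\ref{ln:select} selects an
arbitrary adjacent pair.
\end{proposition}

See Appendix~\ref{app:own} for the proof.

\section{Greedy algorithms}\label{sec:alg}

\subsection{The SP model with few bins}
The function $\dd^2(v,w)$ is linear on each of at most $4^k$ polyhedral
pieces. Each piece is described by $2k-1$ inequalities of the form
$w(J)\leq v(I)$, in which the two histograms appear on opposite sides.
A cost dictionary can therefore be built from orthogonal range searching.

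\begin{theorem}\label{thm:main}
Let $\Lambda=4^k\sum_{i=0}^{2k-1}\binom Li$. A greedy sequence for the SP
model can be computed deterministically in time $m\Lambda(kL)^{O(1)}$ if
$G$ is planar, and in time $m\sqrt e\,\Lambda(kL)^{O(1)}$ for every $G$.
In particular, on planar graphs the time is
\begin{enumerate}
\item[(i)] $O(m\log^{2k+O(1)}m)$ for fixed $k$;
\item[(ii)] $O(C_\eps^km^{1+\eps})$ for every $\eps>0$, where $C_\eps$
depends only on $\eps$;
\item[(iii)] $m^{1+o(1)}$ if $k=o(\log m)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:dict}, uses no geometric property of the
ground cost. It applies equally to the Earth Mover's Distance, and to
merging without the heterogeneity terms. A different dictionary handles
the Ward model.

\begin{corollary}\label{cor:ward}
If $G$ is planar and the gray values are integers of size $N^{O(1)}$, then
a greedy sequence for~\eqref{eq:ward} can be computed in time
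$m\log^{O(1)}N$.
\end{corollary}

\subsection{The SP model with arbitrarily many bins}\label{sec:lazy}
The factor $\Lambda$ is too large for practical use at the value $k=15$
chosen in~\cite{HACL}. We therefore give a second algorithm, based on the
fact that the histogram of a large region moves slowly.

Use the pixel counts as weights in Algorithm~\ref{alg:own}. Let $\lambda$
be the piecewise linear function that agrees with $\log_2$ at the powers of
two, and write $\lambda_R=\lambda(N_R)$. To \emph{evaluate} an entry $S$ of
$\mathcal D_R$ means to compute $\dd^2(v_R,v_S)$. Every entry is evaluated
on insertion. If its owner was $R_0$ at the last evaluation and is now $R$,
its \emph{age} is $a=\lambda_R-\lambda_{R_0}$, and its \emph{estimate} is
\begin{equation}\label{eq:est}
\underline\kappa=\dd^2(v_{R_0},v_S)-Da-h_R-h_S .
\end{equation}
A heap with keys $\dd^2(v_{R_0},v_S)+D\lambda_{R_0}-h_S$ orders the entries
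by their estimates, whatever $R$ is. We use these heaps as dictionaries and
keep the least estimate of each in $Q$.

The \emph{lazy algorithm with tolerance $\eps\geq0$} carries out
line~\ref{ln:select} as follows. It takes the entry with the least
estimate. If its age is at most $\eps$, that pair is merged. Otherwise the
entry is evaluated again and the selection is repeated. Heterogeneities are
always computed exactly.

Let $\kappa_t^*$ be the least cost at step $t$. The \emph{tie index} of a
merge sequence is the least $\rho\geq1$ such that, for every step $t$,
every current region $R$ and every $\delta\geq0$,
\begin{equation}\label{eq:tie}
\#\{S\text{ adjacent to }R:\ \kappa(R,S)\leq\kappa_t^*+\delta D\}
\leq\rho\Bigl(1+\delta\,\frac{mN_R}{N}\Bigr).
\end{equation}
Here $mN_R/N$ is the size of $R$ in average superpixels. Thus $\rho$ bounds
the density of the costs near their minimum.

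\begin{theorem}\label{thm:lazy}
Let $G$ be planar and let $k$ be arbitrary.
\begin{enumerate}
\item[(a)] For $0<\eps\leq1$, the $t$-th merge of the lazy algorithm has
cost at most $\kappa_t^*+2\eps D$ for every $t$, and the algorithm makes
$O(\eps^{-1}m\log N)$ evaluations.
\item[(b)] For $\eps=0$, it computes a greedy sequence with
$O(\rho m\log^2N)$ evaluations, where $\rho$ is the tie index of that
sequence.
\end{enumerate}
The running time is the stated bound multiplied by
$O(T_{\mathrm{OT}}(k)+\log N)$.
\end{theorem}

The proof is in Appendix~\ref{app:lazy}. The algorithm does not need to
know $\rho$. It evaluates each pair of regions at most once, so for
$\eps=0$ it never solves more transport problems than the direct
implementation does on the same sequence.

\section{Lower bounds}\label{sec:low}

Both results below hold for every way of breaking ties, and even if only
one greedy partition is required. They are proved in
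Appendix~\ref{app:low}.

\begin{theorem}\label{thm:ov}
Assume the OV hypothesis, or SETH. For every $\eps>0$ there is a $C$ such
that no algorithm computes a greedy SP partition with a prescribed number
of regions in time $O(N^{2-\eps})$ for all two-dimensional images with
$k\leq C\log_2m$ gray levels. This holds even if the superpixels form a
grid of congruent rectangles with $O(k^2)$ pixels each.
\end{theorem}

In particular, time $2^{o(k)}m^{2-\eps}$ is impossible under these
hypotheses. The planar problem thus changes from almost linear to almost
quadratic when the number of bins has order $\log m$.

\begin{theorem}\label{thm:tri}
Let $\gamma\geq1$. Suppose that a greedy SP partition with a prescribed
number of regions can be computed in time $O(m^\gamma)$ for all graphs with
$O(m)$ edges and two-bin count vectors with entries $m^{O(1)}$. Then a
triangle in a graph with $e_H$ edges can be detected in time
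$O(e_H^\gamma)$.
\end{theorem}

A combinatorial algorithm with $\gamma<3/2$ would therefore give a truly
subcubic combinatorial algorithm for Boolean matrix
multiplication~\cite{VW}, which is conjectured not to exist. In this sense
the second bound of Theorem~\ref{thm:main} has the optimal exponent on
sparse graphs. Any algorithm with $\gamma<4/3$ would beat the bound of
Alon, Yuster and Zwick~\cite{AYZ}, whatever the exponent of matrix
multiplication is.

\section{Conclusion}\label{sec:con}

On planar graphs with $o(\log m)$ bins, exact Wasserstein region merging
takes almost linear time. Under standard hypotheses, neither planarity nor
a bound of logarithmic order on the number of bins can simply be dropped.
With many bins, a planar instance can be hard only if many costs are nearly
tied.

The results are theoretical: we have run no experiments, and we prove no
bound on the tie index of natural images. The exact exponent for
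$k=\Theta(\log m)$ remains open. Proposition~\ref{prop:own} also applies to
Ward merging of color images, but we know no dictionary with
polylogarithmic operations for that case.

\appendix

\section{Running time of Algorithm~\ref{alg:own}}\label{app:own}

\begin{proof}[Proof of Proposition~\ref{prop:own}]
When $A$ and $B$ are merged, every entry describing $A$ or $B$ belongs to
an edge of $F$ and is deleted. All remaining entries describe current
regions. After the insertions, the newest region $R$ owns all its edges, so
the ownership rule is preserved. Every region whose descriptor or
dictionary has changed is queried again. Hence the cheapest edge in $Q$ is
a cheapest edge of the current graph.

A step takes $O(|F|)$ dictionary operations. It takes $O(|F|\log m)$
further time if the current edges are kept in a search tree ordered by the
indices of their endpoints. Moreover, $|F|\leq\deg(B)+|\mathcal L_A|$.

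The degree of $B$ is at most the sum of the degrees in $G$ of its
superpixels. A superpixel lies in the lighter region $B$ at most
$\log_2\omega(V)$ times, because the weight of its region at least doubles
each time. The terms $\deg(B)$ therefore sum to at most
$2e\log_2\omega(V)$.

It remains to count the pairs $(A,S)$ such that $A$ is the heavier region
at some step $t$ and $S$ owns the edge $AS$ just before that step. If $S$
is a superpixel, then so is $A$, and there are at most $e$ such pairs.
Otherwise $S$ was formed at a step $u<t$, and $A$ was formed before
step~$u$.

Let $I\subseteq\{0,\dots,2^L-1\}$ be the smallest dyadic interval
containing $u$ and $t$, and let $\tau$ be the last element of its left
half. Then $u\leq\tau<t$, so $AS$ is an edge of the region-adjacency graph
$G_\tau$ after step $\tau$. It joins one of at most $|I|/2$ regions formed
in the left half of $I$ to one of at most $|I|/2$ regions that are the
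heavier part of a merge in the right half. Different pairs give different
edges, since $S$ is the endpoint formed later.

The graph $G_\tau$ is a minor of $G$. Consequently, the number of pairs
assigned to $I$ is at most $\min\{\alpha|I|,\,|I|^2/4,\,e\}$. There are
fewer than $2m/2^\ell$ dyadic intervals of length $2^\ell$. The total is
thus at most $2\alpha mL$, and it is also at most
\[
2m\sum_{\ell\geq1}\min\{2^{\ell-2},\,e2^{-\ell}\}=O(m\sqrt e).
\]
This count did not use how the merged pair was selected.
\end{proof}

\section{Cost dictionaries}\label{app:dict}

Regard the complete bipartite graph $K_{k,k}$ as joining $k$ supply bins
to $k$ demand bins. The first lemma is a standard fact about transportation
problems.

\begin{lemma}\label{lem:trees}
In time $4^kk^{O(1)}$ one can compute a family $\mathcal T$ of at most
$4^k$ spanning trees of $K_{k,k}$, and vectors $f^T,g^T$ for
$T\in\mathcal T$, with the following properties.
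\begin{enumerate}
\item[(i)] $f^T_a+g^T_b\leq d_{ab}$ for all $a,b$, with equality on the
edges of $T$.
\item[(ii)] Every pair of histograms has a plan supported on some
$T\in\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $d_{ab}$ by $d'_{ab}=d_{ab}+\eta^{(a-1)k+b}$ for a sufficiently
small $\eta>0$, treated symbolically. No cycle of $K_{k,k}$ then has
alternating cost sum zero. Hence the tight constraints at each vertex of
the pointed polyhedron $\{f_1=0,\ f_a+g_b\leq d'_{ab}\}$ form a spanning
tree. Let $\mathcal T$ be the family of these trees.

The dual optimum for any pair of histograms is attained at a vertex, so
complementary slackness gives (ii). Letting $\eta\to0$ in the coordinates
of the vertices gives (i).

The trees are the maximal simplices of the regular triangulation, with
heights $d'$, of a product of two $(k-1)$-simplices. Such a triangulation
has exactly $\binom{2k-2}{k-1}\leq4^k$ maximal
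simplices~\cite[Section~6.2]{DRS}. One vertex is given by $g_b=d'_{1b}$ and
$f_a=\min_b(d'_{ab}-g_b)$. The graph of the polyhedron is connected, and
the at most $2k-1$ neighbours of a vertex are found by pivoting in time
$k^{O(1)}$. A graph search therefore lists $\mathcal T$.
\end{proof}

The next lemma combines multidimensional divide-and-conquer~\cite{Ben}, its
binomial analysis~\cite{Mon}, and the logarithmic method~\cite{BS}. We
include the proof because the dependence on the dimension matters here.

\begin{lemma}\label{lem:dom}
Consider a set of points in $\mathbb R^p$ with real keys, which is
initially empty, never has more than $m$ points, and undergoes $m^{O(1)}$
operations. One can support insertions, deletions, and queries for the
point of least key among those coordinatewise at most a given $y$, in
amortized time $\beta(L,p)(pL)^{O(1)}$, where
$\beta(\ell,p)=\sum_{i=0}^p\binom\ell i$.
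\end{lemma}

\begin{proof}
We first define a structure $\mathcal S(X,j)$ for a fixed set $X$ and the
first $j$ coordinates. If $j=0$ or $|X|\leq1$, it is a leaf that stores $X$
in a heap ordered by key. Otherwise, split $X$ by coordinate $j$ into a
lower half $X^-$ and an upper half $X^+$, breaking ties arbitrarily. Let
$\theta$ be the largest $j$-th coordinate in $X^-$. The children are
$\mathcal S(X^-,j)$, $\mathcal S(X^+,j)$ and $\mathcal S(X^-,j-1)$.

A query with $y_j<\theta$ continues in the first child. A query with
$y_j\geq\theta$ continues in the other two. At a leaf it reads the minimum
of the heap, testing the coordinates directly if there is only one point.

Suppose $|X|\leq2^\ell$. A query reaches at most $\beta(\ell,j)$ leaves,
and a point is stored in at most $\beta(\ell,j)$ leaves. Both claims follow
by induction from
$\beta(\ell,j)=\beta(\ell-1,j)+\beta(\ell-1,j-1)$. The depth is at most
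$\ell$. A point is deleted by removing it from the heaps at its leaves. For
$|X|\leq m$, a query, a deletion, and the construction per point thus each
take time $\beta(L,p)(pL)^{O(1)}$.

For insertions, keep one structure for each nonzero bit of an insertion
counter. At a carry, rebuild the affected structures as one, discarding
deleted points. There are $O(\log m)$ structures, each is built on at most
$m$ points, and each point takes part in $O(\log m)$ rebuilds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T\in\mathcal T$, and let $ab$ be an edge of $T$ with supply bin $a$.
Let $I^T_{ab}$ and $J^T_{ab}$ be the sets of supply and demand bins in the
component of $T-ab$ that contains $a$. For histograms $v,w$, there is
exactly one real matrix supported on $T$ with marginals $v,w$. Summing the
marginal equations over that component shows that its entry on $ab$ is
$v(I^T_{ab})-w(J^T_{ab})$. Thus $T$ supports a plan if and only if
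\begin{equation}\label{eq:fit}
w(J^T_{ab})\leq v(I^T_{ab})\qquad\text{for all }2k-1\text{ edges }ab
\text{ of }T.
\end{equation}
In that case Lemma~\ref{lem:trees}(i) and duality give
$\dd^2(v,w)=\langle f^T,v\rangle+\langle g^T,w\rangle$.

Our dictionary consists of one structure from Lemma~\ref{lem:dom}, with
$p=2k-1$, for each $T\in\mathcal T$. In it, an entry $S$ is stored as the
point $(v_S(J^T_{ab}))_{ab\in T}$ with key
$\langle g^T,v_S\rangle-h_S$. To answer a query $R$, we query each
structure with $(v_R(I^T_{ab}))_{ab\in T}$, add
$\langle f^T,v_R\rangle-h_R$ to the returned key, if any, and take the
least result.

By~\eqref{eq:fit}, each result is the exact cost of the returned entry. By
Lemma~\ref{lem:trees}(ii), every entry satisfies~\eqref{eq:fit} for some
$T$. The answer is therefore correct. An operation takes amortized time
$\Lambda(kL)^{O(1)}$. A descriptor update takes time $O(k)$, since
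$h_{A\cup B}=\kappa(A,B)+h_A+h_B$. Proposition~\ref{prop:own}, with
$e\leq3m$ for planar graphs and $e\leq m\sqrt e$ in general, gives the two
running times.

For (i), note that $\beta(L,2k-1)\leq(L+1)^{2k-1}$. For (ii), the binomial
theorem gives $\beta(L,2k-1)\leq\delta^{-2k}(1+\delta)^L$ for
$0<\delta\leq1$, and we choose $\delta$ with $\log_2(1+\delta)\leq\eps/2$.
Statement (iii) follows from (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ward}]
A set of at most $m$ points in $\mathbb R^3$ can be maintained under
insertions, deletions, and queries for a point minimizing a linear
function, in amortized time $\log^{O(1)}m$ per operation~\cite{Chan,CT}.
Store $S$ as $(\mu_S,\mu_S^2,1/N_S)$. The inequality $\kappa(R,S)\leq\tau$
is equivalent to
\[
-2\mu_R\mu_S+\mu_S^2-\tau/N_S\leq\tau/N_R-\mu_R^2 .
\]
One query therefore finds an entry of cost at most $\tau$ or shows that
none exists. All costs are fractions with numerator and denominator
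$N^{O(1)}$, so distinct costs differ by at least $N^{-O(1)}$. Hence
$O(\log N)$ bisection steps find an exact minimizer. Now apply
Proposition~\ref{prop:own}.
\end{proof}

\section{Analysis of the lazy algorithm}\label{app:lazy}

The slope of $\lambda$ at $x$ is at least $1/x$, and
$2^{\lambda(x)}\leq x\leq2^{\lambda(x)+1}$ for $x\geq1$.

\begin{lemma}\label{lem:drift}
If $R\subseteq R'$, then
$|\dd^2(v_{R'},w)-\dd^2(v_R,w)|\leq D(\lambda_{R'}-\lambda_R)$ for every
histogram $w$.
\end{lemma}

\begin{proof}
We have $v_{R'}=(1-\theta)v_R+\theta u$ for some histogram $u$, where
\[
\theta=1-N_R/N_{R'}\leq\ln(N_{R'}/N_R)\leq\lambda_{R'}-\lambda_R.
\]
A plan from either of $v_R,v_{R'}$ to $w$ becomes a plan from the other
after changing the source of mass at most $\theta$. All ground costs lie in
$[0,D]$, so the cost changes by at most $D\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
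By Lemma~\ref{lem:drift} and~\eqref{eq:est}, an entry of age $a$ satisfies
$\underline\kappa\leq\kappa\leq\underline\kappa+2Da$. The least estimate at
step $t$ is therefore at most $\kappa_t^*$, and an entry attaining it has
\begin{equation}\label{eq:gap}
\kappa\leq\kappa_t^*+2Da.
\end{equation}
This proves the claims about the merges. Each selection terminates, since
an evaluation resets the age to zero.

By Proposition~\ref{prop:own}, there are $K=O(m\log N)$ insertions. The
heterogeneities need at most $m-1$ further evaluations. It remains to count
the evaluations made during selections, which we call \emph{refreshes}.
Each takes time $O(T_{\mathrm{OT}}(k)+\log N)$.

(a) When an entry is inserted, attach to it an ordered edge $(i,j)$ of $G$
with $i$ in the owner and $j$ in the other region. An ordered edge is
attached to at most one entry at a time. The age at a refresh is the
increase of $\lambda$ for the region containing $i$ since the previous
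evaluation. For fixed $(i,j)$ these ages sum to at most $\log_2N$. Hence at
most $2e\eps^{-1}\log_2N$ refreshes have age greater than $\eps$, and (a)
follows.

(b) The same argument shows that $O(m\log N)$ refreshes have age greater
than $1$. Every positive age is at least $1/N$. The other refreshes thus
fall into $O(\log N)$ classes, with ages in $(\delta,2\delta]$ for
$\delta=\frac12,\frac14,\dots$. We show that each class has
$O(\rho m\log N)$ members. Fix one class.

A \emph{lineage} is the increasing sequence of regions that successively
hold the same dictionary. Divide each lineage into \emph{windows} on which
$\lfloor\lambda_R/\delta\rfloor$ is constant. There are at most $2m$
windows in all. Within a window, an entry has at most one refresh of our
class, because afterwards its age stays below $\delta$.

Call an entry \emph{persistent} in a window if it is in the dictionary at
every step during that window. An entry is present without being persistent
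in at most two windows. Such occurrences account for at most $2K$
refreshes.

Now fix a window in which a persistent entry $S_0$ has a refresh of our
class, at step $t$ and with owner $R$. Let $S$ be any persistent entry with
such a refresh in this window, at step $t'$ and with owner $R'$. Since
$S_0$ is present at step $t'$, inequality~\eqref{eq:gap} gives
\[
\kappa(R',S)-\kappa(R',S_0)\leq4D\delta .
\]
The heterogeneity of the owner cancels in this difference. By
Lemma~\ref{lem:drift}, replacing $R'$ by $R$ changes the difference by at
most $2D\delta$. Applying~\eqref{eq:gap} to $S_0$, we obtain
\[
\kappa(R,S)\leq\kappa(R,S_0)+6D\delta\leq\kappa_t^*+10D\delta .
\]
All these regions $S$ are adjacent to $R$ at step $t$. By~\eqref{eq:tie},
there are at most $\rho(1+10\delta mN_R/N)$ of them.

It remains to sum over the windows. If
$\lfloor\lambda_R/\delta\rfloor=i$, then $N_R\leq4\cdot2^{i\delta}$.
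Summing this geometric progression over a lineage with last region $R^*$
gives $\sum\delta N_R=O(N_{R^*})$. The last region of a lineage is either
$V$ or the lighter part of a merge. Each pixel thus lies in at most
$1+\log_2N$ last regions, and $\sum_{R^*}N_{R^*}=O(N\log N)$. The class
therefore has at most $2K+2\rho m+O(\rho m\log N)$ members.
\end{proof}

\section{Complexity of exact greedy merging}\label{app:low}

Both reductions use the following extension of the two-bin formula
in~\cite[Lemma~A.1]{HACL}.

\begin{lemma}\label{lem:l1}
Let the bin centers be $1,\dots,k$, and let $W$ be a positive integer. Give
each vertex a positive integer mass $M$ and a feature
$x\in\mathbb Z^{k-1}$ with $\|x\|_\infty\leq W/2$. Let its count vector be
\[
M\,(W+x_a-x_{a-1})_{a=1}^k,\qquad\text{where }x_0=x_k=0 .
\]
If $x_R$ is the mass-weighted mean feature of $R$, then
$kW\dd^2(v_R,v_S)=\|x_R-x_S\|_1$.
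\end{lemma}

\begin{proof}
The counts are nonnegative and sum to $MkW$. For $a<k$, the first $a$ bins
of $v_R$ have total mass $(aW+x_{R,a})/(kW)$, which lies within $1/(2k)$ of
$a/k$. The quantile functions of $v_R$ and $v_S$ thus differ by exactly one
on $k-1$ intervals with disjoint interiors and lengths
$|x_{R,a}-x_{S,a}|/(kW)$, and they agree elsewhere. On the line, $\dd^2$ is
the squared $L^2$ distance between quantile
functions~\cite[Chapter~2]{PC}.
\end{proof}

Below, distances, heterogeneities and costs are multiplied by $kW$. This
does not change the greedy sequences.

\begin{proof}[Proof of Theorem~\ref{thm:ov}]
Take an OV instance $a_1,\dots,a_q,b_1,\dots,b_q\in\{0,1\}^s$ with
$s\geq1$. Set $p=s+1$, $k=p+2$ and $W=140p$. By repeating vectors, assume
$q\geq8p$. All masses are $1$, so each superpixel can be a $k\times W$
rectangle of pixels with the prescribed gray levels. We write features as
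$(x;y)$ with $x\in\mathbb Z^p$ and $y\in\mathbb Z$.

Arrange the superpixels in two rows and $6q+1$ columns. The bottom cell in
column $2j$, for $1\leq j\leq q$, is an \emph{island} with feature
\[
\bigl(6(\mathbf 1-2b_j),\,6;\ 7p\bigr).
\]
The other $3q+2$ cells in the first $2q+1$ columns form the
\emph{background} and have feature $0$. In the last $4q$ columns, the
bottom cells form the \emph{wall} and have feature $(0;70p)$. The top cells
form the \emph{chain}, which consists of $q$ blocks of four cells. With
$u_i=(2a_i,1)$ and $z=6(\mathbf 1,-1)$, block $i$ has, from left to right,
the features
\[
(u_i;-7p),\qquad(z;7p),\qquad(-z/2;-7p),\qquad(-z/2-u_i;7p).
\]
These sum to zero, and their partial sums have $\ell_1$ norm at most $12p$.
The second cell of a block and every island have norm $13p$. The other
three cells of a block have norm at most $12p$.

Every greedy sequence begins by merging the background into one region $B$
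and the wall into another. Indeed, these merges cost zero and keep all
heterogeneities zero, while all other merges have positive cost. This
leaves $5q+2$ regions.

Suppose that since then $B$ has absorbed a proper initial segment of the
chain, and nothing else has happened. Then $B$ has $M>24p$ cells, so
$\|x_B\|_1<1/2$. Merging $B$ with the next chain cell costs less than
$13p+1/2$. Merging two chain cells costs at least $14p$, and merging a
chain cell with the wall costs at least $63p$. The islands are adjacent
only to $B$. So the next merge involves $B$, and since all other
heterogeneities are zero, it joins $B$ to its nearest neighbour.

The wall is at distance more than $69p$ from $B$, and each island is at
distance more than $13p-1/2$. If the next chain cell is the first, third or
fourth of its block, its distance is less than $12p+1/2$, and it is
absorbed.

If it is the second cell of block $i$, then $x_B=(u_i;-7p)/M$. The feature
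$x$ of this cell or of an island has no zero coordinate. Hence
$\|x-x_B\|_1=13p-\langle\operatorname{sgn}x,x_B\rangle$. The distance to
island $j$ minus the distance to the chain cell is therefore
\[
\frac{4\langle a_i,b_j\rangle-2}{M}.
\]
Thus an island is absorbed if some $b_j$ is orthogonal to $a_i$, and the
chain cell is absorbed otherwise.

It follows that in any greedy partition into $q+2$ regions, all islands are
singletons if and only if there is no orthogonal pair. The image has
$m=12q+2$ superpixels and $N=O(qs^2)$ pixels, and is built in time $O(N)$.
For $s=O(\log q)$ and $0<\eps<1$, time $O(N^{2-\eps})$ would solve OV in
time $O(q^{2-\eps/2})$. The OV hypothesis, applied with $\eps/2$, now gives
the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Let $H$ be a graph on $\{1,\dots,\nu\}$ with $e_H$ edges and no isolated
vertex. Apply Lemma~\ref{lem:l1} with $k=2$ and $W=2000\nu$, and put
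$T=20\nu$.

For each vertex $u$ of $H$, create two \emph{centers} $u^0,u^1$ of mass
$10^5\nu^2$, with features $0$ and $50\nu$. Join $u^0$ to $w^1$ whenever
$uw$ is an edge of $H$. To each of $u^0,u^1$ attach a path of vertices of
mass $1$. For every neighbour $z$ of $u$, in increasing order, the path has
a triple of vertices whose features differ from that of the center by
\[
T+2z,\qquad-(2T+4z+1),\qquad0 .
\]
To make the graph connected, join all centers to a further vertex of mass
$1$ and feature $1000\nu$. There are $12e_H$ path vertices, and the graph
has $O(e_H)$ vertices and edges.

Consider the process as long as centers have only absorbed vertices of
their own paths. A path has at most $3\nu$ vertices, with offsets of size
at most $45\nu$. Each center's feature therefore stays within $1/100$ of
its initial value. Every cost is within $1/10$ of the integer obtained by
ignoring this drift, so strict inequalities between these integers are
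preserved. We work with the integers.

A center is \emph{idle} if it has absorbed only complete triples. It is
\emph{active} after absorbing the first vertex of a triple, and
\emph{transient} after absorbing the second. For a triple with index $z$,
its heterogeneity and the cost of absorbing the next path vertex are
\[
\begin{array}{l|ccc}
&\text{idle}&\text{active}&\text{transient}\\\hline
\text{heterogeneity}&0&T+2z&2T+4z+1\\
\text{next cost}&T+2z&T+2z+1&-(2T+4z+1)
\end{array}
\]

We claim that the process runs in rounds $z=1,\dots,\nu$ until two centers
merge. Suppose that all triples with index below $z$ are absorbed and no
triple with index above $z$ has been touched. An edge between two
unabsorbed path vertices then costs at least $T+2z+2$. Indeed, it costs
more than $2T$ within a triple, and it costs $T+2z'$ for some $z'>z$
between consecutive triples. Edges at the further vertex cost at least
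$900\nu$.

An edge between centers with heterogeneities $h,h'$ costs $50\nu-h-h'$. If
neither is transient, this is at least $28\nu>T+2z+1$ unless both are
active, in which case it is at most $10\nu<T$. If exactly one center is
transient, with heterogeneity $h$, its edges to other centers cost at least
$28\nu-h$, whereas its next path vertex costs $-h$. It therefore becomes
idle at the next step.

Consequently, round $z$ begins by activating, in some order, the centers
$u^0,u^1$ of all neighbours $u$ of $z$. As soon as two adjacent centers are
active, two centers merge. This happens if and only if two neighbours of
$z$ are adjacent in $H$. Otherwise each active center in turn becomes
transient and then idle, and the round ends. This proves the claim.

If $H$ has no triangle, the first $12e_H$ merges absorb the paths. If $H$
has a triangle, one of these merges joins two centers. Hence a greedy
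partition into $2\nu+1$ regions separates all centers if and only if $H$ is
triangle-free.
\end{proof}

\end{document}
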